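# Lipschitz Averaging of Tree Augmented Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerquides and López de Màntaras asked for a Chernoff–Hoeffding bound on the effect of learning an averaged Tree Augmented Naive Bayes (TAN) classifier from a sample instead of the whole database. Near ties between trees rule out such a bound on the predictions of TAN and of the exact Bayesian average. We construct an average that obeys one for every database.

The average is a sub-probability whose joint log-likelihood per record is at least that of the best TAN minus $\varepsilon$. Its logarithm is a Lipschitz function, in root mean square, of the marginals on four attributes and the class, measured in Hellinger distance. For $n$ attributes with bounded alphabets the constant is $O(n\log^4(n/\varepsilon))$. Hence $N$ random records reproduce it to within $\tilde O(n/\sqrt N)$, which is optimal up to logarithms when $\varepsilon\le 1/(2N)$ and $N\le 2^{n/8}$. It can be approximated in randomized polynomial time.

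For any $M$ classifiers under the Brier score or a bounded logarithmic score, we also give a mixture that is never worse than the best of them and is reproduced from a sample with squared error $O(\log(M/\delta)/N)$. This second rule is not efficient for TAN.

## 1. Introduction

TAN (Friedman, Geiger, & Goldszmidt, 1997) selects one tree of dependencies among the attributes. Building on Meila and Jaakkola (2000), Cerquides and López de Màntaras (2003) averaged over all trees in closed form and called the result TBMATAN. For numerical reasons they also introduced SSTBMATAN, which confines the edge weights to a fixed range. They closed with the problem of bounding beforehand, in the style of Hulten and Domingos (2002), what is lost by reading only a sample. They also asked for a variance of the posterior that predicts when averaging will help.

Ties are the obstacle. Two trees can have almost the same likelihood and make different predictions, and no sample of fixed size reveals which one the database prefers. A classifier that always follows the better tree is therefore discontinuous. One that bounds its weights keeps inferior trees however much data it sees.

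We show that this conflict can be avoided. When tied trees predict differently, averaging them gains likelihood, and the gain pays for leaving the tie unresolved. We choose how far to resolve ties by comparing the two amounts, and we make that choice a Lipschitz function of the data. The resulting bound is deterministic. It compares any two databases with similar low-order counts, however they were obtained.

Section 2 fixes notation, reviews earlier work and shows why TBMATAN has to be modified. Section 3 develops the new classifier, LATAN (Lipschitz Averaged TAN). Section 4 treats arbitrary families of classifiers under conditional scores. Section 5 gives lower bounds, and section 6 concludes. The main proofs are in the appendices.

## 2. Tree Augmented Naive Bayes

### 2.1 Formalization and Notation

An observation $z=(x,c)$ consists of $n\ge4$ attributes, each with at most $k$ values ($k\ge2$), and a class with $\#C$ values. We identify a database with its distribution $P$ of observations; all results hold for arbitrary distributions. We write $Pf$ for an expectation and $\|f\|_P=(P|f|^2)^{1/2}$. A *sample* consists of $N$ independent draws from $P$, and $\hat P$ is its empirical distribution. Logarithms are natural, and $\lesssim$ hides an absolute constant.

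A *pattern* assigns values to the class and to a set $U$ of four attributes. Each $U$ has at most $m=k^4\,\#C$ patterns, whose distribution is $P_U$. We compare databases by

$$\Delta(P,P')=\max_U\Big(\sum_y\big(\sqrt{P_U(y)}-\sqrt{P'_U(y)}\big)^2\Big)^{1/2}.$$

For a positive $P$ and an edge $e=\{u,v\}$ between attributes, put

$$b(z)=\log P(c)+\sum_v\log P(x_v|c),\qquad a_e(z)=\log\frac{P(x_u,x_v|c)}{P(x_u|c)P(x_v|c)},\qquad I_e=Pa_e .$$

We identify a spanning tree $T$ with its indicator vector. The maximum likelihood TAN with tree $T$ is $P_T(z)=\exp(b(z)+a(z)\cdot T)$. Let $\mathcal L(P)$ be the maximum of $P\log Q$ over all TAN models $Q$. Then $\mathcal L(P)=Pb+\max_T I\cdot T$ (Chow & Liu, 1968; Friedman et al., 1997).

A vector $\theta$ of log-weights defines the decomposable distribution over structures

$$\mu_\theta(T)=\exp(\theta\cdot T-\Lambda(\theta)),\qquad \Lambda(\theta)=\log\sum_T\exp(\theta\cdot T).$$

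By the matrix tree theorem, $\Lambda$ is the logarithm of a determinant of order $n-1$. We write $\pi(\theta)=\nabla\Lambda(\theta)$ for the edge probabilities and $\mathrm{Var}_\theta(u)$ for the variance of $u\cdot T$ under $\mu_\theta$.

### 2.2 Learning from a Sample

Most existing bounds control the *score* of the model learned from a sample. This is the case for Friedman and Yakhini (1996), for the Chow–Liu analysis of Bhattacharyya, Gayen, Price and Vinodchandran (2021), and for the matrix tree mixtures of Bhattacharyya, Gayen, John, Sen and Vinodchandran (2024). Hulten and Domingos (2002) treat nearly tied choices as interchangeable. When the data do not come from a TAN, similar scores do not imply similar predictions.

Bagging stabilizes predictions (Breiman, 1996; Soloff, Barber, & Willett, 2024) and has been applied to posteriors (Huggins & Miller, 2023). Its general stability guarantee improves as the bags shrink, while the accuracy guarantee of each bag worsens. For spanning trees with a linear objective, Kumabe and Yoshida (2023) show that the best Lipschitz constant of a $(1+\varepsilon)$-approximation is of order $1/\varepsilon$. The curvature of the log-likelihood lets us obtain a logarithmic dependence on $1/\varepsilon$.

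Kur, Putterman and Rakhlin (2023) bound the variance of least squares over convex classes. Eaton et al. (2026) bound the disagreement between independent runs by enlarging the model or the ensemble. Hopkins, Impagliazzo and Ye (2025) obtain agreement under the zero-one loss using shared randomness. Our rules are deterministic functions of the data, and their benchmark is a fixed nonconvex family.

### 2.3 Ties Between Trees

**Proposition 1.** *For every $N$ and every algorithm that sees a sample of size $N$, there is a database on which the algorithm, with probability at least $1/3$, misses a class probability of TBMATAN by more than $0.1$. The same holds for TAN. The attributes are binary and every pattern has frequency at least $1/128$.*

*Proof.* Let the class be a fair bit, and let $x$ be uniform on $\{\pm1\}^n$ in class 0. In class 1, give $x$ the following density relative to the uniform distribution, with $\gamma$ rational and $|\gamma|\le1/8$:

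$$1+(\tfrac12+\gamma)x_1x_2+(\tfrac12-\gamma)x_1x_3+\tfrac12x_2x_3 .$$

The best trees contain two edges of the triangle. They omit $\{1,3\}$ if $\gamma>0$ and $\{1,2\}$ if $\gamma<0$. On a database of $N_0$ records with these frequencies, the posterior log-weights are $N_0I_e+O(\log N_0)$, so TBMATAN concentrates on the best trees as $N_0\to\infty$.

At a point with $x_1=x_2\ne x_3$, the limiting probability of class 1 tends to $3/7$ as $\gamma\downarrow0$ and to $1/5$ as $\gamma\uparrow0$. These differ by more than $0.2$, while the total variation distance between the two samples tends to zero. ∎

## 3. Development of the Lipschitz Averaged TAN

We define a sequence of averages, each more decided about the tree than the previous one. We then measure the spread of each and use it to decide where to stop.

### 3.1 Smoothing

Fix $\varepsilon\in(0,1)$ and set

$$\eta=\Big(\frac{\varepsilon}{nm}\Big)^2,\qquad B=\log\frac m\eta,\qquad D=nB,\qquad \alpha=\frac1{2B}.$$

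Let $\tilde P=(1-\eta)P+\eta\cdot\mathrm{Uniform}$. In this section $a$, $b$ and $I$ are computed from $\tilde P$. Every pattern now has probability at least $\exp(-B)$, so $|a_e|\le B$. Also $B\ge8$, and there are at most $\exp(D)$ trees.

### 3.2 A Sequence of Averages

Let $Z$ be a centered Gaussian vector indexed by edges, with covariance $\Sigma_{ef}=\tilde P(a_ea_f)$. This covariance is determined by the pattern counts. Throughout, $\mathbb E$ is expectation over $Z$. For each integer $j$, called a *level*, put

$$g_j=2^j/B,\qquad \tau_j=12Bg_j^2,\qquad \theta_j=\tau_jI+g_jZ .$$

The vector $\theta_j$ imitates, with reduced noise, the posterior log-weights after $\tau_j$ observations. The score at level $j$ is

$$F_j(z)=b(z)+\frac1\alpha\,\mathbb E\big[\Lambda(\theta_j+\alpha a(z))-\Lambda(\theta_j)\big]=\frac1\alpha\,\mathbb E\log\sum_T\mu_{\theta_j}(T)\tilde P_T(z)^\alpha .\tag{1}$$

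As in TBMATAN, the sum over trees is a quotient of determinants. Here it is a power mean, and the average over $Z$ is taken on the logarithmic scale.

### 3.3 Measuring the Spread of the Posterior

The disagreement among trees is $V(\theta)=\tilde P\,\mathrm{Var}_\theta(a(z))$. It controls both the gain from averaging and the sensitivity of the average to the data. To obtain a stopping rule that is itself stable, we measure it through

$$\chi_j=4\,\mathbb E\Lambda(\theta_{j-1})-\mathbb E\Lambda(\theta_j).$$

Appendix B.1 shows that

$$\mathbb EV(\theta_j)\le\frac{\chi_j}{g_j^2},\qquad\quad \tilde PF_{j-1}\ge\mathcal L(\tilde P)+\frac{\chi_j/4-D}{\tau_{j-1}}.\tag{2}$$

So a small $\chi_j$ shows that level $j$ has little variance, while $\chi_j\ge4D$ shows that level $j-1$ already matches the best TAN.

Gaussian smoothing of a convex potential is familiar from online learning (Abernethy, Lee, Sinha, & Tewari, 2014). Comparing scales goes back to Lepski (1991), and the gain from disagreement underlies optimal aggregation (Audibert, 2007).

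### 3.4 Putting it all Together

Let $J$ be the first level with $\tau_J\ge2D/\varepsilon$, so that $1\le J\lesssim B$. Set $S_0=1$, $S_{J+1}=0$ and

$$S_j=\prod_{i=1}^j\min\Big\{1,\max\Big\{0,\,2-\frac{\chi_i}{4D}\Big\}\Big\}\qquad(1\le j\le J).$$

The LATAN score is

$$F_P=\sum_{j=0}^J(S_j-S_{j+1})F_j .\tag{3}$$

LATAN gives class $c$ a probability proportional to $\exp F_P(x,c)$.

**Theorem 2.** *For every $P$,*

$$\sum_z\exp F_P(z)\le1\qquad\text{and}\qquad PF_P\ge\mathcal L(P)-\varepsilon .$$

Normalizing $\exp F_P$ can only increase its likelihood, and it leaves the class probabilities unchanged.

**Theorem 3.** *For every $P$ and $P'$,*

$$\|F_P-F_{P'}\|_P\lesssim nB^4\,\Delta(P,P').$$

*Moreover, for every observation $z$ all of whose patterns have $P$-probability at least $p$,*

$$|F_P(z)-F_{P'}(z)|\lesssim nB^4\,\Delta(P,P')/\sqrt p .$$

Theorem 2 is proved in appendix B.1, and Theorem 3 in appendices B.2 to B.4. Combining Theorem 3 with appendix A.3 gives the sampling bound.

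**Corollary 4.** *For every $P$, with probability at least $1-\delta$,*

$$\|F_{\hat P}-F_P\|_P\lesssim\rho,\qquad\text{where }\ \rho=nB^4\sqrt{\frac{m+\log(n/\delta)}N}.$$

*On the same event, the class log-odds change by $O(\rho/\sqrt p)$ at every $x$ whose patterns have $P$-probability at least $p$ in combination with every class.*

Neither the size of the database nor a gap between trees enters the bound.

Given the pattern frequencies, $F_P(z)$ can be computed to within $\xi$, with probability $1-\delta$, in time polynomial in $n$, $m$, $1/\varepsilon$, $1/\xi$ and $\log(1/\delta)$. Indeed, the integrand of (1) is bounded by $nB$. Also $|\Lambda(\theta_j)-\Lambda(\tau_jI)|\le ng_j\max_e|Z_e|$, and each $Z_e$ has variance at most $B^2$. So polynomially many draws of $Z$ estimate all $F_j(z)$ and $\chi_j$ accurately, and (3) depends on these with a polynomial Lipschitz constant. The exponents $\theta_j$ are polynomially bounded with high probability, so the arithmetic precision does not grow with the database.

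## 4. Averaging an Arbitrary Family of Classifiers

Theorem 2 concerns the joint likelihood, which is what TAN optimizes. If computation is set aside, we can compete in a conditional score, for any finite family, with no superfluous logarithm.

Let $f_1,\dots,f_M$, with $M\ge2$, map attribute values to class distributions. We allow two losses.

- The Brier score is $\ell(f,z)=|f(x)-1_c|^2$. Here we put $h=2$ and $q_f(z)=f(x)$.
- The logarithmic score is $\ell(f,z)=-\log f(c|x)$. Here we assume $\ell(f_i,z)\le h$ for all $i$ and $z$, with $h\ge2$, and we put $q_f(z)=f(c|x)$.

**Theorem 5.** *There is a deterministic rule that assigns to every $P$ a mixture $f_P$ of $f_1,\dots,f_M$ satisfying*

$$P\ell(f_P)\le\min_iP\ell(f_i).$$

*For every $P$, $N$ and $\delta$, with probability at least $1-\delta$ the same rule applied to the sample satisfies*

$$\|q_{f_{\hat P}}-q_{f_P}\|_P^2\lesssim\frac{h\log(M/\delta)}N,\qquad P\ell(f_{\hat P})-\min_iP\ell(f_i)\lesssim\frac{h\log(M/\delta)}N .$$

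The last inequality is the known optimal rate of aggregation (Tsybakov, 2003; Audibert, 2007; Lecué & Rigollet, 2014). The new conclusion is that the predictions converge at this rate to a fixed classifier that is no worse than any member of the family. The rule does not depend on $N$ or $\delta$.

The rule is a localized form of Q-aggregation. It is defined and analyzed in appendices B.5 and B.6, using Maurey's sampling argument and a localized PAC-Bayes prior in the manner of Catoni (2007).

To apply it to TAN, consider the models whose parameters are all at least $p_0\le1/3$. Round their logarithms to multiples of $\varepsilon/(2n+2)$, which changes each class probability by a factor of at most $\exp(\varepsilon)$. This leaves

$$\log M\lesssim nk^2\,\#C\,\log\big(n\log(1/p_0)/\varepsilon\big).$$

For the logarithmic score, also mix each classifier with the uniform distribution with weight $\varepsilon/2$, so that $h\lesssim\log(2\#C/\varepsilon)$. Then $f_P$ is at most $O(\varepsilon)$ worse than every such TAN classifier. It is reproduced from a sample with squared error $\tilde O(nk^2\#C/N)$.

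## 5. Optimality Results

**Proposition 6.** *Take two classes and $n\ge32$ binary attributes, and let $N\le2^{n/8}$. Let $P\mapsto F_P$ be any rule satisfying the conclusions of Theorem 2 with $\varepsilon\le1/(2N)$. For every estimator $\hat F$ based on a sample of size $N$, there is a $P$ for which the expected value of $\|\hat F-F_P\|_P^2$ is at least $n^2/(128N)$.*

*Proof.* Give class 1 probability $q=1/(2N)$, and let $x=0$ in class 0. In class 1, let $x$ be uniform under $P'$ and equal to a fixed string $\omega$ under $P^\omega$.

Since $P^\omega$ is a TAN and scores are nonpositive, $F_{P^\omega}(\omega,1)\ge\log q-2$. Since $\exp F_{P'}$ sums to at most one, $F_{P'}(\omega,1)\le-(n-1)\log2$ for at least half of all $\omega$. For these strings the two values differ by at least $n/2$.

With probability at least $1/2$ the sample contains no record of class 1, and it is then the same under all these distributions. So the error under $P'$ plus the average error under $P^\omega$ is at least $\frac12\cdot q\cdot\frac12\cdot\frac{n^2}8$. ∎

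**Proposition 7.** *Consider the Brier score with two classes and $n$ binary attributes.*

*(a) For $N\ge n$, there are $M=2^n$ Naive Bayes classifiers with the following property. For every rule with $P\ell(f_P)\le\min_iP\ell(f_i)$, every estimator of $f_P$ has worst-case mean squared error $\gtrsim(\log M)/N$.*

*(b) For $N=n^2$, there are $M=2n$ classifiers whose best mixture has worst-case mean squared estimation error $\gtrsim N^{-1/2}$, for every estimator.*

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be orthonormal under the distribution of $x$. Put $\gamma=1/(4\sqrt N)$ and $P^\omega(1|x)=\frac12+\gamma\sum_i\omega_i\zeta_i(x)$ for $\omega\in\{\pm1\}^n$. If these probabilities lie in $[\frac14,\frac34]$, samples from neighboring $\omega$ have Kullback–Leibler divergence at most $4/3$. By Assouad's lemma, every estimator of $P^\omega(1|\cdot)$ then has mean squared error $\gtrsim n\gamma^2$ for some $\omega$.

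For (a), let $x$ be a uniformly random unit vector and let $\zeta_i=\sqrt n\,x_i$. On these vectors each $P^\omega(1|\cdot)$ is realized by a Naive Bayes classifier, and we take these as the family. For (b), let $x$ be uniform on $\{\pm1\}^n$, let $\zeta_i=x_i$, and take the classifiers $(1\pm x_i)/2$. In both cases the target must be the true class probability. ∎

Part (b) shows that stacking, which aims at the best mixture, cannot give Theorem 5.

## 6. Conclusions and Future Work

The sampling bound sought for TBMATAN cannot hold for its own predictions. It does hold for LATAN, which gives up at most $\varepsilon$ of the best TAN's log-likelihood and pays only a polylogarithmic factor in $1/\varepsilon$. For this classifier, $\chi_j$ also serves as the proposed variance, since by (2) it certifies the gain from averaging.

LATAN needs counts on four attributes and many determinants per prediction, and we have not tested it empirically. It remains open whether a single decomposable distribution can satisfy Theorems 2 and 3, and how much of Theorem 5 can be achieved for TAN in polynomial time.

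## Appendix A. Preliminaries

### A.1 The Transfer Current Theorem

Multiply column $e$ of a signed vertex-edge incidence matrix by $\exp(\theta_e/2)$, and let $K=K_\theta$ be the orthogonal projection onto the row space. Under $\mu_\theta$, edge $e$ has probability $K_{ee}$, and distinct edges $e,f$ have covariance $-K_{ef}^2$ (Burton & Pemantle, 1993; Lyons & Peres, 2016, chapter 4). Since $K$ is a projection of rank $n-1$, writing $U=\mathrm{diag}(u)$ gives

$$\mathrm{Var}_\theta(u)=\tfrac12\sum_{e,f}K_{ef}^2(u_e-u_f)^2=\|(1-K)UK\|_F^2,\qquad\sum_{e,f}K_{ef}^2=n-1 .\tag{4}$$

**Lemma 8.** *Suppose $\max_e w_e-\min_e w_e\le1$. Then for all $u$ and $e$,*

$$\tfrac13\mathrm{Var}_\theta(u)\le\mathrm{Var}_{\theta+w}(u)\le3\,\mathrm{Var}_\theta(u),\qquad\pi_e(\theta+w)\le3\pi_e(\theta),\qquad\|K_{\theta+w}-K_\theta\|_F^2\le2\,\mathrm{Var}_\theta(w).$$

*Proof.* Let $K'=K_{\theta+w}$, $W=\mathrm{diag}(w)$ and $X=\exp(W/2)$. The matrix $X$ maps the range of $K$ onto that of $K'$ and commutes with $U$. Therefore

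$$(1-K')UK'=(1-K')X\,\big[(1-K)UK\big]\,X^{-1}K' .$$

Since $\|X\|^2\|X^{-1}\|^2\le3$, the first claim follows from (4) and symmetry.

Along $\theta+sw$, the derivative of $\pi_e$ is $\sum_fK_{ef}^2(w_e-w_f)\le\pi_e$. This gives the second claim. The derivative of $K$ is $\frac12[(1-K)WK+KW(1-K)]$, whose squared Frobenius norm is $\frac12\mathrm{Var}_{\theta+sw}(w)$. Integrating gives the third. ∎

### A.2 Two Gaussian Identities

Let $G$ be smooth with bounded derivatives of orders one to three. Gaussian integration by parts gives

$$\mathbb E\,[Z\cdot\nabla G(u+gZ)]=g\,\mathbb E\,\mathrm{tr}\big(\Sigma\,\nabla^2G(u+gZ)\big).\tag{5}$$

If $u$ and $\Sigma$ depend smoothly on $t$, the Gaussian interpolation formula gives

$$\frac d{dt}\mathbb EG(u+gZ)=\mathbb E[\nabla G\cdot\dot u]+\frac{g^2}2\,\mathbb E\,\mathrm{tr}(\dot\Sigma\,\nabla^2G).\tag{6}$$

Both hold for singular $\Sigma$.

### A.3 Concentration of the Counts

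For a distribution $Q$ on at most $m$ points, the expectation of $\exp(t\,\mathrm{KL}(\hat Q\|Q))$ is at most $(1-t/N)^{-(m-1)}$ for $0\le t<N$ (Agrawal, 2020). Also $\sum(\sqrt{\hat Q}-\sqrt Q)^2\le\mathrm{KL}(\hat Q\|Q)$. Take $t=N/2$ and a union bound over $U$. With probability at least $1-\delta$,

$$\Delta(P,\hat P)^2\le2\big(m+\log(n^4/\delta)\big)/N .$$

## Appendix B. Detailed Development

### B.1 Bounding the Likelihood

Let $T^*$ maximize $I\cdot T$. For $\theta=\tau I+gZ$ with $\tau,g\ge0$, define

$$\psi(\tau,g)=\mathbb E\Lambda(\theta)-\tau I\cdot T^*,\qquad\mathrm{gap}(\tau,g)=I\cdot T^*-\mathbb E\,I\cdot\pi(\theta),\qquad\bar V(\tau,g)=\mathbb EV(\theta).$$

A subscript $j$ denotes the value at $(\tau_j,g_j)$. All three are nonnegative; for $\psi$, use $\Lambda(\theta)\ge\theta\cdot T^*$. Since $\tau_j=4\tau_{j-1}$, we have $\chi_j=4\psi_{j-1}-\psi_j$.

The entropy $H=\Lambda(\theta)-\theta\cdot\pi(\theta)$ of $\mu_\theta$ lies in $[0,D]$. Also $V(\theta)=\mathrm{tr}(\Sigma\nabla^2\Lambda(\theta))$. So (5) gives

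$$\partial_g\psi=g\bar V,\qquad\psi=g^2\bar V+\mathbb EH-\tau\,\mathrm{gap}.\tag{7}$$

In particular $\psi$ is nondecreasing in $g$. It is convex in $g$, and $\Lambda(\lambda\theta)\le\lambda\Lambda(\theta)$ for $\lambda\ge1$. Therefore

$$g^2\bar V(\tau,g)\le\psi(\tau,2g)-\psi(\tau,g),\qquad\psi(\lambda\tau,\lambda g)\le\lambda\psi(\tau,g)\quad(\lambda\ge1).\tag{8}$$

Because $(\tau_j,2g_j)=4(\tau_{j-1},g_{j-1})$, this yields $g_j^2\bar V_j\le\chi_j$, the first half of (2).

The entries of $\alpha a(z)$ lie in $[-\frac12,\frac12]$. Taylor's formula and Lemma 8 give

$$F_j(z)\ge b(z)+\mathbb E\big[a(z)\cdot\pi(\theta_j)+\tfrac\alpha6\mathrm{Var}_{\theta_j}(a(z))\big].$$

Average over $z$, and use $\alpha/6=g_j^2/\tau_j$ and (7):

$$\tilde PF_j\ge\mathcal L(\tilde P)-\mathrm{gap}_j+\frac{g_j^2\bar V_j}{\tau_j}\ge\mathcal L(\tilde P)+\frac{\psi_j-D}{\tau_j}.\tag{9}$$

Since $\psi_{j-1}\ge\chi_j/4$, the second half of (2) follows.

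If a level $j<J$ has positive weight in (3), then $\chi_{j+1}>4D$, so $\tilde PF_j\ge\mathcal L(\tilde P)$. At level $J$, inequality (9) loses at most $D/\tau_J\le\varepsilon/2$. Thus $\tilde PF_P\ge\mathcal L(\tilde P)-\varepsilon/2$.

By Jensen's inequality and $\alpha\le1$, $\exp F_P$ is bounded above by a mixture of the distributions $\tilde P_T$. It therefore sums to at most one.

It remains to undo the smoothing. Each $\tilde P_T(z)$ is a product of $n$ factors that are at least $\exp(-B)$, taking the class together with the root. So $-nB\le F_P\le0$, and $PF_P\ge\tilde PF_P-\eta nB$.

Next, $-\mathcal L(P)$ is a minimum of sums of $n$ conditional entropies. Conditioning on which component of $\tilde P$ was used shows that smoothing raises each entropy by at most $\eta\log m+\eta(1+\log(1/\eta))=\eta(B+1)$. The total cost of smoothing is thus at most $3\eta nB\le\varepsilon/2$. This proves Theorem 2. ∎

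### B.2 Bounds at the Active Levels

Call $j\in\{0,\dots,J\}$ *active* if $\chi_i\le8D$ for all $1\le i\le j$. Write $u_j=\theta_j-\theta_{j-1}$ and $\theta_{j,s}=\theta_{j-1}+su_j$.

**Lemma 9.** *We have $\bar V_0\lesssim D/g_0^2$. For active $j\ge1$,*

$$\max_{0\le s\le1}\mathbb EV(\theta_{j,s})\lesssim\frac D{g_j^2},\qquad\int_0^1\mathbb E\,\mathrm{Var}_{\theta_{j,s}}(u_j)\,ds\lesssim D .$$

*Proof.* By (4), $V\le2nB^2$. This proves the claim for level 0, and with (7) it gives $\psi_{-1}\le2D$.

If $\chi_i\le8D$, then (7) and (2) give $\psi_i\le D+\chi_i$. Hence $4\psi_{i-1}=\chi_i+\psi_i\le17D$. So $\psi_{j-2}\le5D$ for every active $j\ge1$.

The vector $\theta_{j,s}$ has parameters $\tau=(1+3s)\tau_{j-1}$ and $g=(1+s)g_{j-1}$. With $\lambda=4(1+3s)\le16$, we have $\tau=\lambda\tau_{j-2}$ and $2g\le\lambda g_{j-2}$. By (8) and monotonicity,

$$g^2\bar V(\tau,g)\le\psi(\tau,2g)\le\lambda\psi_{j-2}\le80D .$$

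The integral equals $\mathbb E\,u_j\cdot(\pi(\theta_j)-\pi(\theta_{j-1}))$, where $u_j=3\tau_{j-1}I+g_{j-1}Z$. By (5) it is at most $3\tau_{j-1}\mathrm{gap}_{j-1}+g_j^2\bar V_j$. By (7), $\tau_{j-1}\mathrm{gap}_{j-1}\le g_{j-1}^2\bar V_{j-1}+D$. Each term is $O(D)$. ∎

### B.3 Differentiating with Respect to the Database

Let $P_t=(1-t)\tilde P+t\tilde P'$ for $0<t<1$. All quantities now refer to $P_t$, and a dot denotes $d/dt$. Fix any distribution $R$ on observations, and define

$$v=\max_U\Big(\sum_y\frac{\dot P_{t,U}(y)^2}{P_{t,U}(y)}\Big)^{1/2},\qquad\kappa=\max_{U,y}\frac{R_U(y)}{P_{t,U}(y)}.$$

We will show that the score (3) satisfies, for almost every $t$,

$$\|\dot F\|_R\lesssim nB^3\,v\sqrt\kappa .\tag{10}$$

#### B.3.1 Local quantities

A function $f$ of the class and at most four attributes satisfies $\|f\|_R\le\sqrt\kappa\|f\|_{P_t}$ and $|\dot P_tf|\le v\|f\|_{P_t}$. By Jensen's inequality, the derivative of the logarithm of any marginal on these variables has $P_t$-norm at most $v$. It also has mean zero. Therefore

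$$\|\dot a_e\|_{P_t}\le4v,\qquad\|\dot b\|_R\le2nv\sqrt\kappa,\qquad\dot I_e=\dot P_ta_e .$$

Let $d_{ef}=\|a_e-a_f\|_{P_t}$, so that $V(\theta)=\frac12\sum K_{ef}^2d_{ef}^2$. Let $\beta_{ef}$ be the derivative of $d_{ef}^2$. Two edges involve at most four attributes, so

$$|\dot I_e-\dot I_f|\le v\,d_{ef},\qquad|\beta_{ef}|\le(2B+16)v\,d_{ef}\le4Bv\,d_{ef}.$$

Formula (4) expresses a variance as a nonnegative combination of squared differences. It therefore turns these pairwise bounds into

$$\mathrm{Var}_\theta(\dot I)\le v^2V(\theta),\qquad R\,\mathrm{Var}_\theta(a(z))\le\kappa V(\theta).\tag{11}$$

It also gives $\mathrm{tr}(\dot\Sigma\nabla^2\Lambda)=\frac12\sum K_{ef}^2\beta_{ef}$. By Cauchy–Schwarz,

$$|\mathrm{tr}(\dot\Sigma\nabla^2\Lambda(\theta))|\lesssim Bv\sqrt{nV(\theta)}.\tag{12}$$

Put $G_z(\theta)=[\Lambda(\theta+\alpha a(z))-\Lambda(\theta)]/\alpha$. Its derivative in a direction $u$ is an average of covariances of $a(z)\cdot T$ and $u\cdot T$ along the segment from $\theta$ to $\theta+\alpha a(z)$. By Lemma 8,

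$$|\nabla G_z(\theta)\cdot u|\le3\sqrt{\mathrm{Var}_\theta(a(z))\,\mathrm{Var}_\theta(u)}.\tag{13}$$

With $K'=K_{\theta+\alpha a(z)}$, Cauchy–Schwarz and Lemma 8 give

$$|\mathrm{tr}(\dot\Sigma\nabla^2G_z(\theta))|\le\frac{\|K'-K\|_F}{2\alpha}\Big(\sum_{e,f}(K'_{ef}+K_{ef})^2\beta_{ef}^2\Big)^{1/2}\lesssim Bv\sqrt{\mathrm{Var}_\theta(a(z))\,V(\theta)}.\tag{14}$$

#### B.3.2 One level

Let $j$ be active. By (6),

$$\dot F_j(z)=\dot b(z)+\mathbb E\,\pi(\theta_j+\alpha a(z))\cdot\dot a(z)+\tau_j\,\mathbb E\,\nabla G_z(\theta_j)\cdot\dot I+\frac{g_j^2}2\,\mathbb E\,\mathrm{tr}(\dot\Sigma\nabla^2G_z(\theta_j)).$$

By Lemma 8, the second term is at most $3\sum_e\mathbb E\pi_e(\theta_j)|\dot a_e(z)|$ in absolute value. Its $R$-norm is therefore at most $12nv\sqrt\kappa$. By (11), (13) and (14), the last two terms have $R$-norm $\lesssim\tau_j\bar V_jv\sqrt\kappa$. Lemma 9 gives $\tau_j\bar V_j\lesssim BD$, so

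$$\|\dot F_j\|_R\lesssim BD\,v\sqrt\kappa .\tag{15}$$

#### B.3.3 Consecutive levels

Let $j\ge1$ be active. We have $F_j(z)-F_{j-1}(z)=\int_0^1\mathbb E\,\nabla G_z(\theta_{j,s})\cdot u_j\,ds$. Apply (13), Cauchy–Schwarz in $(s,Z)$, (11) and Lemma 9 to obtain

$$\|F_j-F_{j-1}\|_R\lesssim D\sqrt\kappa/g_j .\tag{16}$$

The same argument, applied to the covariance of $\dot I\cdot T$ and $u_j\cdot T$, gives

$$\big|\dot I\cdot\mathbb E[\pi(\theta_j)-\pi(\theta_{j-1})]\big|\lesssim vD/g_j .$$

By (6),

$$\dot\chi_j=\tau_j\,\dot I\cdot\mathbb E[\pi(\theta_{j-1})-\pi(\theta_j)]+\frac{g_j^2}2\,\mathbb E\,\mathrm{tr}\big(\dot\Sigma\,[\nabla^2\Lambda(\theta_{j-1})-\nabla^2\Lambda(\theta_j)]\big).$$

The first term is $O(Bg_jvD)$. By (12) and Lemma 9, so is the second. The $g_i$ grow geometrically, so almost everywhere

$$|\dot S_j|\le\sum_{i=1}^j\frac{|\dot\chi_i|}{4D}\lesssim Bg_jv .\tag{17}$$

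#### B.3.4 Adding over levels

Write (3) as $F=F_0+\sum_{j=1}^JS_j(F_j-F_{j-1})$. This function is absolutely continuous in $t$. If $j$ is not active at $t$, then $S_j$ vanishes in a neighborhood of $t$. So, summing over active levels only,

$$\dot F=\sum_j(S_j-S_{j+1})\dot F_j+\sum_{j\ge1}\dot S_j\,(F_j-F_{j-1}).$$

The first sum is bounded by (15). In the second, the factors $g_j$ in (16) and (17) cancel, so each of the $O(B)$ terms has $R$-norm $O(BDv\sqrt\kappa)$. This proves (10).

### B.4 Integrating Along the Path

For positive $p,p'$, Cauchy–Schwarz gives

$$\frac{(p'-p)^2}{(1-t)p+tp'}\le\frac{(\sqrt{p'}-\sqrt p)^2}{t(1-t)}.$$

Smoothing does not increase Hellinger distances. Hence $v\le\Delta(P,P')/\sqrt{t(1-t)}$.

Every pattern satisfies $P_t(y)\ge(1-t)P(y)/2$ and $P_t(y)\ge\exp(-B)$. So for $R=P$ we have $\kappa\le\kappa_t:=\min\{2/(1-t),\exp B\}$. If $R$ is the point mass at an observation whose patterns have $P$-probability at least $p$, then $\kappa\le\kappa_t/p$.

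Splitting the integral at $1-t=\exp(-B)$ shows that

$$\int_0^1\sqrt{\frac{\kappa_t}{t(1-t)}}\,dt\lesssim B .$$

Integrating (10) proves both parts of Theorem 3. ∎

### B.5 The Rule for an Arbitrary Family

The notation here and in B.6 is independent of B.1 to B.4.

#### B.5.1 An embedding

Write $\ell_i(z)=\ell(f_i,z)$ and $q_i=q_{f_i}$. Define

$$y_i=(q_i,\ \ell_i/\sqrt h),\qquad\phi_i=\tfrac14\big(y_i,\ \sqrt{4h-|y_i|^2}\big).$$

For any real vector $\nu$, let $\phi_\nu=\sum_i\nu_i\phi_i$, and define $q_\nu$, $\ell_\nu$ and $f_\nu$ in the same way. Then

$$|\phi_i|^2=h/4,\qquad|q_\nu|\le4|\phi_\nu|,\qquad|\ell_\nu|\le4\sqrt h\,|\phi_\nu|.\tag{18}$$

For a probability vector $w$, let $\mathrm{Var}_w$ denote variance over $i\sim w$ at a fixed $z$, and let $\Gamma=\ell_w-\ell(f_w)$. We claim that $\mathrm{Var}_w\phi\le\Gamma$. Since $|y_i|^2\le2h$, the square root above is a 1-Lipschitz function of $y_i$. So $\mathrm{Var}_w\phi\le(\mathrm{Var}_wq+\mathrm{Var}_w\ell/h)/8$.

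- For the Brier score, $\Gamma=\mathrm{Var}_wq$ and $\mathrm{Var}_w\ell\le8\,\mathrm{Var}_wq$.
- For the logarithmic score, strong convexity gives $\mathrm{Var}_wq\le2\Gamma$. The variable $X=\ell_i-\ell(f_w)$ is at most $h$, and $\exp(-X)$ has mean one. The inequality $\exp(-X)-1+X\ge X^2/(2+h)$ then gives $\mathrm{Var}_w\ell\le2h\Gamma$.

The claim follows in both cases.

Let $R_i=P\ell_i$, let $*$ be an index minimizing $R_i$, and put

$$d_{ij}=\|\phi_i-\phi_j\|_P,\qquad G(w)=P\ell_w-R_*,\qquad W(w)=\tfrac12\sum_{i,j}w_iw_jd_{ij}^2=\tfrac h4-\|\phi_w\|_P^2 .$$

The claim gives $P\ell(f_w)-R_*\le G(w)-W(w)$. The right side is convex in $w$.

#### B.5.2 Choosing the weights

Let $s=s(P)$ be the least nonnegative number for which some $i$ satisfies

$$R_j-R_i\ge\tfrac12d_{ij}^2-sd_{ij}-s^2\qquad\text{for all }j.\tag{19}$$

For $\sigma>0$, let $w^\sigma$ minimize the strictly convex function

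$$\mathcal J_\sigma(w)=G(w)-W(w)+\frac{G(w)^2}{4\sigma^2}+\lambda\,\mathrm{KL}(w\,\|\,\mathrm{Uniform}),\qquad\lambda=\frac{\sigma^2}{16\log M}.$$

If $s=0$, set $f_P=f_*$. Otherwise, interpolate the vectors $w^\sigma$ linearly between consecutive integer powers of two, evaluate at $s/2$, and let $f_P$ be the resulting mixture. At most two scales $\sigma$ are used, and they lie in $[s/4,s]$.

#### B.5.3 Comparison with the best classifier

Suppose $s>0$ and $s/4\le\sigma\le s$. By minimality of $s$, some $j$ satisfies

$$0\le R_j-R_*\le\tfrac12d_{*j}^2-sd_{*j}-s^2 .$$

In particular $d_{*j}\ge2s$. Put weight $\sigma^2/d_{*j}^2\le1/4$ on $j$ and the rest on $*$. This gives $G\le\sigma^2/2$ and $W\ge3\sigma^2/4$. Each of the last two terms of $\mathcal J_\sigma$ is at most $\sigma^2/16$. Hence

$$G(w^\sigma)-W(w^\sigma)\le\mathcal J_\sigma(w^\sigma)\le-\sigma^2/8 .\tag{20}$$

This proves the first assertion of Theorem 5.

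For any $s\ge0$, condition (19) gives $d_{ij}^2\le4(R_j-R_*)+8s^2$ for all $j$, including $j=*$. By the triangle inequality,

$$d_{*j}^2\le8(R_j-R_*)+32s^2 .\tag{21}$$

At $w=w^\sigma$, inequalities (20) and (21) give $G^2/(4s^2)\le W\le\sum_jw_jd_{*j}^2\le8G+32s^2$. Therefore

$$G(w^\sigma)\lesssim s^2,\qquad\sum_jw_j^\sigma d_{*j}^2\lesssim s^2 .\tag{22}$$

### B.6 Learning the Rule from a Sample

#### B.6.1 Stability of the scale

Hats denote quantities computed from $\hat P$. Let $r^2=C_0h\log(M/\delta)/N$ for a large absolute constant $C_0$. By (18), Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,

$$|(P-\hat P)(\ell_i-\ell_j)|+|\hat d_{ij}^2-d_{ij}^2|\le rd_{ij}+r^2\qquad\text{for all }i,j.\tag{23}$$

Assume this event. It implies $|\hat d_{ij}-d_{ij}|\le2r$. Substituting in (19) gives $\hat s\le s+3r$. Inequality (23) also holds with $P$ and $\hat P$ exchanged and $2r$ in place of $r$. So $|\hat s-s|\le6r$.

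Let $\circ$ be the best index for $\hat P$. Then $0\le\hat R_*-\hat R_\circ\le rd_{*\circ}+r^2$. Combining this with (21) for $\hat P$ gives $d_{*\circ}\lesssim s+r$.

By (22), every weight vector $v$ used by the rule on $P$ or on $\hat P$ therefore satisfies $\sum_jv_jd_{*j}^2\lesssim(s+r)^2$. With (23), this yields

$$\|\phi_v-\phi_*\|_P\lesssim s+r,\qquad|\hat G(v)-G(v)|+|\hat W(v)-W(v)|\lesssim r(s+r).\tag{24}$$

Applying (20) to $\hat P$, we obtain

$$P\ell(f_{\hat P})-R_*\le-\hat s^2/128+O\big(r(\hat s+r)\big)\lesssim r^2 .$$

This is the last assertion of the theorem.

Let $C_1$ be a large absolute constant. If $s\le C_1r$, the bound on the predictions follows from (24) and (18). Assume now that $s>C_1r$.

The interpolation coefficients for $s$ and $\hat s$ differ by $O(r/s)$ in total. By (24), this changes the embedded mixture by $O(r)$. It remains to show that $\|\phi_\nu\|_P\lesssim r$, where $\nu=\hat w^\sigma-w^\sigma$ and $\sigma$ is a scale used for both $P$ and $\hat P$. There are at most two candidates for $\sigma$, and they do not depend on the sample.

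#### B.6.2 Stability at a fixed scale

Write $w=w^\sigma$, $\hat w=\hat w^\sigma$, $\gamma=G(w)/(2\sigma^2)$ and $\hat\gamma=\hat G(\hat w)/(2\sigma^2)$. By (22), $\gamma\lesssim1$. For any real vector $\nu$, define

$$u_\nu=(1+\gamma)\ell_\nu+2\langle\phi_\nu,\phi_w\rangle+2|\phi_\nu|^2 .$$

Both minimizers lie in the interior of the simplex, because of the entropy term. Subtract their first-order conditions in the direction $\nu=\hat w-w$:

$$2\|\phi_\nu\|_P^2+\lambda\big[\mathrm{KL}(\hat w\|w)+\mathrm{KL}(w\|\hat w)\big]+(\hat\gamma-\gamma)\hat P\ell_\nu=(P-\hat P)u_\nu .$$

Here $\hat\gamma-\gamma=(\hat P\ell_\nu+\hat G(w)-G(w))/(2\sigma^2)$. Completing the square and using (24), the last term on the left is at least $-(\hat G(w)-G(w))^2/(8\sigma^2)=-O(r^2)$. Hence

$$2\|\phi_\nu\|_P^2+\lambda\,\mathrm{KL}(\hat w\|w)\le(P-\hat P)u_\nu+O(r^2).\tag{25}$$

For a fixed probability vector $v$, (18) gives $|u_{v-w}|\lesssim\sqrt h\,|\phi_{v-w}|\lesssim h$. Put

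$$Y(v)=(P-\hat P)u_{v-w}-\|\phi_{v-w}\|_P^2,$$

and let $\zeta=c_0/h$ for a small absolute constant $c_0$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ shows that $\exp(N\zeta Y(v))$ has expectation at most one over the sample.

Let $t=\lfloor\lambda N\zeta\rfloor$. For $C_1$ large, $t\ge1$ and $t\gtrsim s^2/r^2$. Let $v$ be the empirical distribution of $t$ independent indices. When they are drawn from $w$, Markov's inequality shows that, with probability at least $1-\delta/4$ over the sample, the mean of $\exp(N\zeta Y(v))$ is at most $4/\delta$.

Now draw the indices from $\hat w$ instead. By the Donsker–Varadhan inequality, the mean of $Y(v)$ is then at most

$$\frac{t\,\mathrm{KL}(\hat w\|w)+\log(4/\delta)}{N\zeta}\le\lambda\,\mathrm{KL}(\hat w\|w)+O(r^2).$$

Under this draw, $|\phi_{v-w}|^2$ has mean $|\phi_\nu|^2+\mathrm{Var}_{\hat w}\phi/t$. So the mean of $Y(v)$ equals

$$Y(\hat w)+\frac{W(\hat w)-2\hat W(\hat w)}t\ge Y(\hat w)-O(r^2),$$

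where we used $\hat W(\hat w)\lesssim s^2$. Therefore

$$(P-\hat P)u_\nu\le\|\phi_\nu\|_P^2+\lambda\,\mathrm{KL}(\hat w\|w)+O(r^2).$$

Substituting in (25) gives $\|\phi_\nu\|_P^2\lesssim r^2$. The failure probabilities add up to at most $\delta$, and (18) converts the bound on $\phi$ into the bound on $q$. This proves Theorem 5. ∎
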